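# Object Identity and Query Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under object identity, distinct variables of a clause must denote distinct objects. Subsumption chains of such *inequated* clauses are short, which suggests that they are easier to learn than ordinary clauses. This paper shows that they can be much harder. First, it determines the query complexity of function free inequated Horn expressions with $v$ variables per clause. The known algorithm tries $v!$ pairings of two examples. We prove that for every $\varepsilon>0$ every algorithm with inequated Horn hypotheses of at most $v!$ clauses needs $(v!)^{1-\varepsilon}$ queries on some targets of size polynomial in $v$. In particular, the class has no polynomial certificates. Second, the paper separates the two kinds of clauses over predicates of arity at most one. Ordinary Horn expressions, with unrestricted recursion and any number of variables, are learnable in polynomial time, although their chains are exponentially long. Inequated expressions need exponentially many queries, and with arbitrary hypotheses they are as hard to learn as DNF.

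## 1 Introduction

Propositional Horn expressions can be learned in polynomial time from equivalence and membership queries [3, 11]. The first order versions of this algorithm [16, 5] use a number of queries that is exponential in the number $v$ of variables per clause. The lower bounds that follow from the VC dimension are only polynomial [16, 6].

Arias and Khardon [7] looked for the cause of this gap in the subsumption lattice and found two obstacles. One is that clauses of bounded size form exponentially long chains, which blocks the propositional construction of certificates [8]. The other is that two clauses can have very many *pairings*, the generalizations obtained by matching their terms one to one. They showed that the algorithm of [5] can be made to try a superpolynomial number of these. They also proved that the first obstacle disappears for fully inequated clauses, that is, under object identity [10]. This makes inequated expressions the natural candidate for a polynomial learning algorithm. The only exponential step left is the search through pairings, and the evidence against it concerns a single algorithm.

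Section 3 shows that this search cannot be avoided, or even substantially shortened. Khardon's algorithm [16] needs $v!$ times a polynomial number of queries. We prove that $v!$ cannot be replaced by $(v!)^{1-\varepsilon}$ for any $\varepsilon>0$. The bound is unconditional. It allows randomization, unlimited computation, membership queries of any size, and hypotheses with up to $v!$ clauses. It holds for binary predicates, and also for a fixed signature depending on $\varepsilon$. The learner may even be told all of the target except for one non-recursive clause.

Section 4 shows that object identity can itself be the cause of hardness. Over predicates of arity at most one, ordinary clauses exhibit both obstacles of [7]. We nevertheless learn ordinary Horn expressions over these signatures in polynomial time, by proving that chains of *minimal counterexamples* are short. Over the same signatures, inequated expressions need $2^{v/4}$ queries. Short subsumption chains are therefore neither necessary nor sufficient for learnability.

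The query lower bounds concern learners whose hypotheses are inequated Horn expressions, as in the inequated algorithms of [16, 5]. Some restriction is needed, since the halving algorithm [2] makes few queries when hypotheses are arbitrary. For arbitrary efficiently evaluable hypotheses we give a reduction from learning DNF.

Polynomial algorithms for an unbounded number of variables were known for non-recursive definitions [18] and for recursive rules whose antecedent is a tree directed away from the variable in the consequent [17]. Neither class contains the recursive clauses with disconnected antecedents treated in Section 4. The lower bound of [17] for equivalence and membership queries uses existential quantifiers in consequents, which do not occur here.

## 2 Preliminaries

A signature is a finite set of predicates, possibly including nullary ones. There are no constants or function symbols. A *structure* is a finite nonempty set of objects together with a set of atoms over them. A *clause* $A\to b$ consists of a structure $A$, whose objects are its variables, and an atom $b$ over these variables. A propositional clause is given one dummy variable.

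A structure $X$ *violates* the *ordinary* clause $A\to b$ if some map $\theta$ from variables to objects has $A\theta\subseteq X$ and $b\theta\notin X$. For an *inequated* clause, $\theta$ must also be injective. These are the function free fully inequated clauses of [5, 7]. An injective $\theta$ with $A\theta\subseteq X$ is an *embedding* of $A$ in $X$. A *Horn expression* is a conjunction of clauses of one kind, and its *models* are the structures that violate none of them. The target $T$ has $m$ clauses with at most $v$ variables each.

Models are closed under renaming, under restriction to a nonempty set of objects, and under intersection over a common set of objects. Hence $X$ extends to a least model $T(X)$ on the same objects, and
$$T\models (A\to b)\quad\text{if and only if}\quad b\in T(A).$$
A *pairing* of two structures with equally many objects is $X\cap\pi Y$, where $\pi$ is a bijection from the objects of $Y$ to those of $X$.

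We use learning from entailment. A *membership query* asks whether $T$ implies a given clause. An *equivalence query* presents a hypothesis $H$. It succeeds if $H$ is equivalent to $T$, and otherwise returns a clause implied by exactly one of them. All clauses involved are of the same kind as those of the target. Polynomial bounds refer to the sizes of the target, the signature and the largest counterexample. For bounded arity, polynomially many membership queries compute $T(X)$ and so decide whether $X$ is a model.

Let $[X]$ be the conjunction of the clauses $X\to b$ with $b\in T(X)$. Our algorithms use conjunctions of such expressions as hypotheses, so $T\models H$. A counterexample $A\to b$ then yields the structure $H(A)$, which is a model of $H$ but not of $T$.

A non-model of $T$ is *critical* if all its proper restrictions are models. It has at most $v$ objects. A critical restriction of a non-model is found by trying to drop each object in turn.

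We use the counting argument of Angluin, Frazier and Pitt [3] three times, so we state it abstractly.

**Lemma 2.1** *Suppose each item $x$ has sets $\emptyset\ne viol(x)\subseteq cov(x)\subseteq\mathcal C$, where $|\mathcal C|\le m$. An initially empty list $x_1,x_2,\ldots$ is changed in steps. Each step has a set $V\subseteq\mathcal C$ and a position $j$ with $V\cap cov(x_i)=\emptyset$ for all $i<j$, and does one of the following.*

- *It replaces $x_j$ by an item $x'$ with $cov(x')\subseteq cov(x_j)$ and $viol(x')\subseteq viol(x_j)\cup V$.*
- *It appends an item $x'$ with $viol(x')\subseteq V$, where $j$ is the first unused position.*

*Then the list never has more than $m$ items.*

**Proof:** Both steps preserve the property that $viol(x_j)\cap cov(x_i)=\emptyset$ whenever $i<j$. The sets $viol(x_j)$ are therefore disjoint and nonempty. ■

## 3 On the Number of Queries for Inequated Expressions

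All clauses in this section are inequated.

### 3.1 Enumerating Pairings is Sufficient

The following upper bound is essentially due to Khardon [16]. We include a proof so that both bounds refer to the same model.

**Theorem 3.1** *For bounded arity, inequated Horn expressions are learnable with hypotheses of polynomial size, polynomially many equivalence queries, and $v!$ times a polynomial number of membership queries.*

**Proof:** Keep a list $X_1,X_2,\ldots$ of critical structures and let $H=\bigwedge_i[X_i]$. From a counterexample obtain a critical structure $Z$ that is a model of $H$. Replace the first $X_i$ that has a non-model pairing $X_i\cap\pi Z\ne X_i$ by that pairing. If there is none, append $Z$. The pairing is critical, since its proper restrictions are intersections of models.

Let $viol(X)$ be the set of target clauses violated by $X$. Let $cov(X)$ be the set of those whose antecedent embeds bijectively in $X$. For critical $X$ we have $viol(X)\subseteq cov(X)$. If $C\in viol(Z)\cap cov(X_i)$, choose $\pi$ to align the two embeddings. Then $X_i\cap\pi Z$ violates $C$. It also differs from $X_i$, since $X_i\subseteq\pi Z$ would give $T(X_i)\subseteq\pi Z$ and put the missing consequent in $\pi Z$.

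Thus Lemma 2.1 applies with $V=viol(Z)$. There are at most $m$ entries, and each replacement removes an atom from one of them. Each round tests at most $m\cdot v!$ pairings. ■

### 3.2 Hiding a Clause

The hard targets consist of a known expression $K$ and a random clause $B\to g$, where $g$ is nullary. There will be many examples $U_w$ in which $B$ is certain to embed. These examples reveal nothing about $B$, and the learner is unlikely to find any others.

**Definition 3.1** *A $\gamma$-screen consists of an expression $K$, a family $(U_w)_{w\in W}$ of models of $K$ on a common set of objects $\Omega$, and a random structure $B$. The atom $g$ is absent from $B$, from every $U_w$, and from the antecedents of $K$. We require:*

*(S1) Every value of $B$ embeds in every $U_w$.*

*(S2) If $X$ is a model of $K$ without $g$ and no $U_w$ embeds in $X$, then $B$ embeds in $X$ with probability at most $\gamma$.*

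*(S3) If $w\neq w'$, no member of the family embeds in a pairing of $U_w$ and $U_{w'}$.*

Define
$$T_B=K\wedge(B\to g),\qquad T^*=K\wedge\bigwedge_{w\in W}(U_w\to g).$$

**Lemma 3.2** *For every structure $X$, $\Pr[T_B(X)\ne T^*(X)]\le\gamma$.*

**Proof:** Each side is $K(X)$, possibly with $g$ added. They agree if $g\in K(X)$. If some $U_w$ embeds in $K(X)$, both contain $g$ by (S1). The remaining case is (S2). ■

The next proof adapts the use of pairwise intersections in propositional certificates [8].

**Lemma 3.3** *If $H$ has fewer than $|W|$ clauses, some structure on $\Omega$ is a model of exactly one of $H$ and $T^*$.*

**Proof:** Suppose not. Each $U_w$ violates $T^*$, and hence $H$. So two structures $U_w,U_{w'}$ with $w\ne w'$ violate the same clause of $H$, through embeddings $\theta,\theta'$. As these are injective, some permutation $\pi$ of $\Omega$ has $\pi\circ\theta'=\theta$. Then $U_w\cap\pi U_{w'}$ violates $H$. But it is an intersection of models of $K$, so by (S3) it is a model of $T^*$. ■

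**Lemma 3.4** *Consider a possibly randomized learner for $T_B$ whose hypotheses have fewer than $|W|$ clauses. Counterexamples can be chosen so that, with probability at least $1-Q\gamma$, the learner does not succeed within $Q$ queries and all counterexamples up to that point have $|\Omega|$ variables.*

**Proof:** Fix the learner's coins and answer its first $Q$ queries according to $T^*$. For a hypothesis $H$, Lemma 3.3 gives $X$ on $\Omega$ with $H(X)\ne T^*(X)$, and hence a counterexample $X\to b$. This run does not depend on $B$. Each answer is also correct for $T_B$ unless $T_B(X)\ne T^*(X)$ for the one structure $X$ involved. Apply Lemma 3.2 and the union bound. ■

The proof also covers membership queries that return all of $T(X)$. It covers learning from interpretations as well, where examples are structures labeled by whether they are models.

### 3.3 A Code that Horn Clauses Can Decode

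The index set $W$ will be an error correcting code. We need a property stronger than large distance, because the learner's queries need not be built from codewords.

Let $\Sigma_1,\ldots,\Sigma_d$ be disjoint alphabets, with a symmetric *compatibility* relation between symbols of different alphabets. A *codeword* is a tuple $w\in\prod_t\Sigma_t$ of pairwise compatible symbols. Nonempty lists $\Gamma_t\subseteq\Sigma_t$ are *consistent* if, for all $t\ne t'$, each symbol of $\Gamma_t$ is compatible with some symbol of $\Gamma_{t'}$.

The construction is a Tanner code [20, 19] on the walks of an expander, analyzed by the walk estimate of [1]. We use one cited fact [12; 15, Section 8]: for every square $d$ there is an explicit 8-regular undirected multigraph on $d$ vertices whose adjacency eigenvalues, apart from one eigenvalue 8, have absolute value at most $5\sqrt2$.

**Lemma 3.5** *Fix $0<\delta<1$. For every sufficiently large square $d$, alphabets and a compatibility relation with the following properties can be constructed in time polynomial in $d$.*

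1. *The set $W$ of codewords has size at least $d^{4d}$.*
2. *For any consistent lists, either all are singletons, and so form a codeword, or at least $(1-\delta)d$ of them have two or more symbols.*
3. *There is a surjection $\beta:W\to\{0,1\}^d$, each of whose bits is determined by the symbol at one fixed position. Both $\beta$ and a right inverse are computable in polynomial time.*

**Proof:** Choose $\ell\ge2$ with $(2\ell)^{-1/(\ell-1)}\ge1-\delta/2$. A fixed power of the graph above is $D$-regular, with $D$ a power of 8, and its nontrivial eigenvalues have absolute value at most $\delta D/2$. Let $G$ be its adjacency matrix and put $R=D^{\ell-1}$. Consider the $dR$ walks with $\ell-1$ steps, counting parallel edges separately. Each vertex lies on at most $\ell R$ of them.

Assume $d\ge\ell R$ and take a prime $q$ with $d\le q\le2d$. For each vertex $t$, assign distinct elements $\alpha_e\in\mathbb F_q$ to the walks $e$ through $t$. Let $\Sigma_t$ consist of the functions $s$ from these walks to $\mathbb F_q$, tagged with $t$, that satisfy
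$$\sum_e\alpha_e^{\,j}\,s(e)=0\qquad(0\le j<R/2).$$
There are at most $(2d)^{\ell R}$ such functions. By the Vandermonde determinant, two distinct ones differ on more than $R/2$ walks. Call two symbols compatible if they agree on all common walks.

Codewords correspond to the solutions of $dR/2$ homogeneous linear equations in $dR$ unknowns. The solution space has dimension at least $dR/2\ge4d$, which gives (1). For (3), use Gaussian elimination to find $d$ walks whose values can be prescribed freely. Let $\beta$ record which of these values are nonzero.

For (2), suppose $J=\{t:|\Gamma_t|\ge2\}$ is nonempty. For $t\in J$, two symbols of $\Gamma_t$ differ on more than $R/2$ walks. None of these walks visits a vertex $t'\notin J$, since both symbols are compatible with the only symbol of $\Gamma_{t'}$. Hence at least $|J|R/(2\ell)$ walks stay inside $J$.

On the other hand, $G$ is the sum of the matrix with all entries $D/d$ and a matrix of norm at most $\delta D/2$. Its principal submatrix $G_J$ thus has norm at most $D(|J|/d+\delta/2)$. The number of walks inside $J$ is
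$$\mathbf 1^{\top}G_J^{\ell-1}\mathbf 1\le|J|\,R\,(|J|/d+\delta/2)^{\ell-1}.$$
Comparing the two bounds gives $|J|/d\ge1-\delta$. ■

For each symbol $s$ introduce a nullary predicate $f_s$, read as "$s$ is ruled out". A symbol is *live* in a structure if $f_s$ is absent. Let $K_0$ consist of the clauses
$$\bigwedge_{s\in\Sigma_t}f_s\to g\quad(1\le t\le d),\qquad\bigwedge_{\substack{s'\in\Sigma_{t'}\\ s'\text{ compatible with }s}}f_{s'}\to f_s\quad(s\in\Sigma_t,\ t'\ne t).$$
In a model of $K_0$ without $g$, the lists $\Gamma_t$ of live symbols are consistent.

In Sections 3.4 and 4.3, the live symbols of $U_w$ are exactly $w_1,\ldots,w_d$. Then $U_w$ is a model of $K_0$. Moreover (S3) holds. A pairing of $U_w$ and $U_{w'}$ has two live symbols at some position, while a structure in which a member of the family embeds has at most one.

### 3.4 Enumerating Pairings is Necessary

We need $B$ to embed in every $U_w$, in such a way that the embeddings for different codewords are related by an unpredictable permutation. For this we borrow *picking sequences* from the allocation of indivisible goods (see [9]). Each symbol has a secret ranking of the variables of $B$. The symbols $w_1,w_2,\ldots$ take turns, each picking its first variable among those not yet taken. This always orders all the variables, whatever the rankings are.

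Apply Lemma 3.5 with $d=k$. For each symbol $s$, add a unary predicate $out_s$ and a binary predicate $bef_s$. Read $out_s(x)$ as "$s$ does not pick $x$", and $bef_s(x,y)$ as "$s$ may rank $x$ before $y$".

The structure $B$ has $k$ objects. For each symbol $s$, choose independently a uniformly random linear order $<_s$ of them. The atoms of $B$ are all $bef_s(x,y)$ with $x<_s y$.

The structure $U_w$ has objects $1,\ldots,k$. It contains every atom without a repeated argument, except for $g$ and, for each $t$, the atoms
$$f_{w_t},\qquad out_{w_t}(t),\qquad bef_{w_t}(j,t)\quad(j>t).$$

Write $Out_j(x)$ for $\bigwedge_{s\in\Sigma_j}out_s(x)$. The expression $K$ contains $K_0$ and a clause that derives $g$ from the existence of $k+1$ distinct objects. For every $t$ and $s\in\Sigma_t$, it also contains the clauses below. Recall that the variables in each clause are distinct.
$$
\begin{aligned}
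&f_s\to out_s(x),\qquad out_s(x)\to bef_s(y,x) &&(1)\\
&out_s(x_1)\wedge\dots\wedge out_s(x_k)\to f_s &&(2)\\
&bef_s(y_1,x)\wedge\dots\wedge bef_s(y_t,x)\to out_s(x) &&(3)\\
&bef_s(y,x)\wedge Out_1(y)\wedge\dots\wedge Out_{t-1}(y)\to out_s(x) &&(4)\\
&Out_j(x_1)\wedge\dots\wedge Out_j(x_{k-1})\to out_s(y)\wedge bef_s(y,x_1)\quad(j<t) &&(5)
\end{aligned}
$$
Line (5) stands for two clauses. For fixed $\delta$, the size of $T_B$ is polynomial in $k$, and its clauses have at most $k+1$ variables.

**Lemma 3.6** *Each $U_w$ is a model of $K$, and every value of $B$ embeds in it.*

**Proof:** The structure $U_w$ satisfies $K_0$ and has only $k$ objects. If $s\ne w_t$, all the consequents in (1)–(5) hold, so let $s=w_t$.

The first clause of (1) and clause (2) have false antecedents. In the second clause of (1), $out_s(x)$ gives $x\ne t$, so the consequent holds. The consequent of (3) or (4) fails only if $x=t$, and $bef_s(y,t)$ holds only if $y<t$. There are just $t-1$ such objects, so (3) holds. Since $Out_j(y)$ holds exactly when $y\ne j$, so does (4). In (5) the antecedent forces $y=j<t$, and both consequents hold.

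To embed $B$, for $t=1,\ldots,k$ map to $t$ the $<_{w_t}$-first object not yet mapped. No atom $bef_{w_t}(j,t)$ with $j>t$ lies in the image. ■

In the next two lemmas, $X$ is a model of $K$ without $g$ in which at least one value of $B$ embeds. Thus $X$ has exactly $k$ objects. Also, for every $s$ and all $x\ne y$, it contains $bef_s(x,y)$ or $bef_s(y,x)$.

**Lemma 3.7** *If the live symbols of $X$ form a single codeword $w$, then $U_w$ embeds in $X$.*

**Proof:** Let $E_t$ be the set of objects at which $out_{w_t}$ fails. It is nonempty by (2). By (1), $Out_t(x)$ holds exactly when $x\notin E_t$.

We show by induction that $E_t=\{e_t\}$ for distinct objects $e_1,\ldots,e_k$. Assume this for the positions before $t$. For $j<t$, clause (5) with $y=e_j$ gives $e_j\notin E_t$. Suppose $E_t$ has two objects $x,y$, named so that $bef_{w_t}(y,x)$ holds. Since $y$ is none of $e_1,\ldots,e_{t-1}$, clause (4) gives $out_{w_t}(x)$, a contradiction.

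Now map $t$ to $e_t$. The nullary atoms and the atoms of the predicates $out_{w_t}$ are preserved. Clauses (1) supply the atoms of all symbols that are not live, and the atoms $bef_{w_t}(y,x)$ with $x\ne e_t$. The remaining atoms are $bef_{w_t}(e_j,e_t)$ for $j<t$, and these follow from (5). ■

**Lemma 3.8** *Let $J$ be the set of positions with at least two live symbols in $X$. Then $B$ embeds in $X$ with probability at most $1/|J|!$.*

**Proof:** Let $s\in\Sigma_t$ be live. By (2), $out_s$ fails at some object $e_s$. By (3), at most $t-1$ other objects $y$ satisfy $bef_s(y,e_s)$. So there is a set $Y_s$ of $k-t$ other objects for which this atom is absent.

Fix a bijection $\theta$ from the objects of $B$ to those of $X$. If it is an embedding, then $\theta^{-1}(e_s)$ precedes all of $\theta^{-1}(Y_s)$ in the order $<_s$. This event has probability $1/(k-t+1)$, and the events for different symbols are independent. Every position has a live symbol, and those in $J$ have at least two. Summing over the $k!$ bijections bounds the probability by
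$$k!\cdot\prod_{t=1}^{k}\frac1{k-t+1}\cdot\prod_{t\in J}\frac1{k-t+1}\;\le\;\frac1{|J|!}.\qquad ■$$

Lemmas 3.5–3.8 show that the construction is a $\gamma$-screen with $\gamma=1/\lceil(1-\delta)k\rceil!$. This gives the main result.

**Theorem 3.9** *For every $0<\varepsilon<1$ there is a polynomial $p$ such that the following holds for all large $v$. There is a distribution on inequated Horn expressions of size at most $p(v)$, with at most $v$ variables per clause, over at most $p(v)$ predicates of arity at most two. On this distribution, any learner whose hypotheses have at most $v!$ clauses succeeds within $(v!)^{1-\varepsilon}$ queries with probability $o(1)$.*

**Proof:** Take $\delta=\varepsilon/2$ and let $k$ be the largest square below $v$, so that $k=v-O(\sqrt v)$. Then $|W|\ge k^{4k}>v!$. Stirling's formula gives $\gamma=(v!)^{-(1-\varepsilon/2)+o(1)}$. Apply Lemma 3.4. ■

The targets can be made range restricted. Assert a new unary predicate of every variable in every antecedent, and of every object of $U_w$. Objects without this predicate then play no role.

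**Corollary 3.10** *Inequated Horn expressions over predicates of arity at most two do not have polynomial certificates in the sense of [13, 14].*

**Proof:** Polynomial certificates require that a concept with no representation of size polynomial in $s$ and the example size can be distinguished from all expressions of size $s$ by polynomially many examples. Consider $T^*$ on examples with $k$ objects. By Lemma 3.3 it needs more than $v!$ clauses. By Lemma 3.2, on any set of fewer than $1/\gamma$ examples it agrees with some $T_B$, which has size at most $p(v)$. ■

### 3.5 Fixed Signatures

The predicates can be replaced by $O(\sqrt v)$ additional variables.

**Theorem 3.11** *For every $0<\varepsilon<1$, the lower bound of Theorem 3.9 also holds over a signature that depends only on $\varepsilon$.*

**Proof:** Let $h=\lceil\sqrt v\rceil$, and let $k$ be the largest square below $v-h$. The screen uses at most $h^a$ predicates, for a constant $a$ depending on $\varepsilon$. The *frame* is the structure
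$$first(z_1),\ next(z_1,z_2),\ \ldots,\ next(z_{h-1},z_h).$$
Name each predicate $r\ne g$ by a different tuple $\bar z_r\in\{z_1,\ldots,z_h\}^a$. Translate a structure or clause by adding the frame and replacing each $r(\bar x)$ by $P_i(\bar z_r,\bar x)$, where $i\le 2$ is the arity of $r$. Translate $K$, $B$ and all $U_w$ in this way. Add to $K$ the clauses $first(x)\wedge first(y)\to g$ and $next(x,y)\wedge next(x,y')\to g$.

Let $X$ satisfy these two clauses and not contain $g$. The frame has at most one embedding in $X$. If it has none, or if it uses all the objects, no translated structure embeds in $X$. Otherwise, decoding the atoms gives a structure $X^\circ$ on the remaining objects. A translated structure embeds in $X$ exactly when the original embeds in $X^\circ$. Likewise, $X$ violates a translated clause exactly when $X^\circ$ violates the original.

The translated $U_w$ are therefore models of the new $K$, and (S1) and (S2) carry over. If the frame embeds in a pairing of two translated examples, the permutation fixes every $z_i$. The pairing then decodes to a pairing of the original examples, so (S3) carries over too. Since $k=v-O(\sqrt v)$, the estimates are unchanged. ■

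## 4 Learning with Unary Predicates Only

In this section all predicates have arity at most one, and $n$ is their number. Clauses are ordinary in Sections 4.1 and 4.2, and inequated afterwards.

### 4.1 Chains of Critical Structures are Short

The *type* of an object consists of the unary predicates true of it and the nullary predicates true in the structure. Ordinary clauses cannot count objects of the same type, so we identify a structure with its set of types. Subsumption becomes the relation $X\preceq Y$, meaning that each type of $X$ is contained in a type of $Y$. We write $X\prec Y$ if also $Y\not\preceq X$.

**Example 4.1** *Take predicates $p_{i,0},p_{i,1}$ for $1\le i\le v$. For nonzero $u\in\{0,1\}^v$, let $X_u$ contain, for each $i$ with $u_i=1$, the type*
$$\{p_{j,u_j}:j<i\}\cup\{p_{i,0}\}\cup\{p_{j,0},p_{j,1}:j>i\}.$$
*If $u$ precedes $u'$ lexicographically, then $X_u\preceq X_{u'}$. The relation is strict, because $\{p_{j,u_j}:j\le v\}$ lies in a type of $X_{u'}$ and in no type of $X_u$. This is a chain of length $2^v-1$. Also, the rows and the columns of a $v\times v$ array of predicates form two structures with $v!$ incomparable pairings.*

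Let $C$ be a clause with variables $x_1,x_2,\ldots$, where $x_1$ is the variable of the consequent if it has one. Let $c$ be the predicate of the consequent, and let $S_i$ be the type of $x_i$ in the antecedent. Call $C$ *active* in $X$ if each $S_i$ is contained in a type of $X$. If $C$ is active in $X$ and $X\preceq Y$, then $C$ is active in $Y$. The structure $X$ violates $C$ exactly when $C$ is active and some $L\in X$ has $S_1\subseteq L$ and $c\notin L$.

The product $X\times Y=\{L\cap L':L\in X,\ L'\in Y\}$ satisfies $X\times Y\preceq X$ and $X\times Y\preceq Y$. The following facts are immediate from the definitions.

(F1) A clause active in $X$ and violated by $Y$ is violated by $X\times Y$.

(F2) A clause violated by a subset of $X\times Y$ is violated by $X$ or by $Y$.

(F3) If $X\preceq Y$ and $Y$ is a model of $[X]$, then $T(X)\preceq Y$.

**Lemma 4.1** *A chain $X_1\prec X_2\prec\cdots$ of critical structures has at most $m(vn+1)(n+2)$ members.*

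**Proof:** Each member violates one of the $m$ clauses. It suffices to prove the bound $(vn+1)(n+2)$ when all of them violate the same clause $C$.

For each variable $x_i$ of $C$, choose types $Y_{j,i}\in X_j$ with $S_i\subseteq Y_{1,i}\subseteq Y_{2,i}\subseteq\cdots$. The sum $\sum_i|Y_{j,i}|$ is nondecreasing in $j$ and at most $vn$. So the indices split into at most $vn+1$ intervals on which the chosen types do not change.

Fix an interval, and let $M$ be its set of chosen types. Then $C$ is active in $M$. Let $L_j$ be a type at which $X_j$ violates $C$. The subset $M\cup\{L_j\}$ already violates $C$, so criticality gives $X_j=M\cup\{L_j\}$.

Suppose $j$ is not first in the interval. Then $L_j$ lies in no type of $M$, since otherwise $X_j\preceq X_{j-1}$. If $j$ is not last either, $X_j\prec X_{j+1}$ now forces $L_j\subsetneq L_{j+1}$. Hence the interval has at most $n+2$ indices. ■

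### 4.2 Ordinary Expressions are Learnable in Polynomial Time

The algorithm uses two levels of lists. The outer list $X_1,X_2,\ldots$ holds critical structures. It is refined by taking a product and dropping objects, as in [18]. This makes no progress when $X_i$ already subsumes the new example. That case is passed to a propositional learner in the style of [3, 11], which works inside the fixed model $M_i=T(X_i)$.

Consider a type $L$ that is contained in a type of $M_i$ and has the same nullary predicates as $M_i$. Call it *open for $i$* if $M_i\cup\{L\}$ is not a model of $T$. Entry $i$ has an inner list $\Lambda_i$ of open types. The hypothesis is
$$H=\bigwedge_i\Big([X_i]\wedge\bigwedge_{L\in\Lambda_i}[M_i\cup\{L\}]\Big).$$
The outer list is initially empty. After each counterexample, the algorithm computes a model $Z$ of $H$ that is not a model of $T$ and calls the following procedure.

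UPDATE($Z$)

1. For each entry $i$, in order:
   - (a) If $X_i\not\preceq Z$ and $X_i\times Z$ is not a model, replace $X_i$ by a critical subset of $X_i\times Z$. Recompute $M_i$, empty $\Lambda_i$, and return.
   - (b) If $X_i\preceq Z$ and some $L\in M_i\times Z$ is open for $i$, find the first $L'\in\Lambda_i$ such that $L'\not\subseteq L$ and $L'\cap L$ is open for $i$. Replace it by $L'\cap L$, or append $L$ to $\Lambda_i$ if there is none. Return.
2. Append a critical subset of $Z$ to the outer list, with an empty inner list.

In case (b), fact (F3) gives $M_i\preceq Z$. So the types tested there do have the same nullary predicates as $M_i$.

**Lemma 4.2** *The outer list has at most $m$ entries, and each takes at most $m(vn+1)(n+2)$ values.*

**Proof:** Let $viol(X)$ and $cov(X)$ be the sets of target clauses violated by $X$ and active in $X$, respectively. Suppose that $C$ is active in $X_i$ and that $Z$ violates it at the type $L_0$. If $X_i\not\preceq Z$, the test in (a) succeeds by (F1). Otherwise take $Y\in M_i$ containing $S_1$. Then $M_i\cup\{Y\cap L_0\}$ violates $C$, and the test in (b) succeeds.

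So every entry that is passed over has $cov(X_i)\cap viol(Z)=\emptyset$. By this and (F2), Lemma 2.1 applies with $V=viol(Z)$.

A replacement $X'$ of $X_i$ has $X'\preceq X_i$ and $X'\preceq Z$, while $X_i\not\preceq Z$. Hence $X'\prec X_i$, and Lemma 4.1 bounds the number of values. ■

**Lemma 4.3** *While $X_i$ is unchanged, $\Lambda_i$ is updated at most $m(n+1)$ times.*

**Proof:** Let $\Phi$ be the set of propositional implications $S_1\to c$ coming from the clauses active in $M_i$. The types of $M_i$ satisfy $\Phi$. Adding a subset of one of them activates no new clause. So such a type is open exactly when it violates $\Phi$. Let $viol(L)$ be the set of implications of $\Phi$ violated by $L$, and $cov(L)$ the set of those whose premise lies in $L$.

Let $L=Y\cap L_0$ be the type chosen in (b), with $Y\in M_i$ and $L_0\in Z$. Suppose that $L$ violates $S_1\to c$ and that $S_1\subseteq L'\in\Lambda_i$. The hypothesis contains the clause with antecedent $M_i\cup\{L'\}$ that derives $c$ for the object of type $L'$. Both $M_i$ and $Z$ are models of $H$, and $M_i\preceq Z$. Thus $L'\subseteq L$ would give $c\in Y$ and $c\in L_0$, contradicting $c\notin L$.

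Hence $L'\not\subseteq L$. Also $L'\cap L$ violates the implication, so $L'$ is not passed over. Lemma 2.1 with $V=viol(L)$ now gives $|\Lambda_i|\le m$. Each member shrinks at most $n$ times. ■

All stored structures have at most $v+1$ types. Products, the relation $\preceq$, and least models of $H$ are computable in polynomial time. The other tests are answered by membership queries. Multiplying the bounds of the two lemmas, we obtain:

**Theorem 4.4** *Ordinary Horn expressions over predicates of arity at most one are exactly learnable in polynomial time from membership queries and $O(m^3vn^3)$ equivalence queries.*

### 4.3 Inequated Expressions Need Exponentially Many Queries

Apply Lemma 3.5 with $\delta=1/3$. Add unary predicates $b_t$ for each position $t$, and $p_{s,0},p_{s,1}$ for each symbol $s$.

Choose independent random bits $\sigma_s$. The structure $B$ has objects $x_{t,0},x_{t,1}$ for each $t$. The object $x_{t,i}$ satisfies $b_t$, and satisfies $p_{s,i\oplus\sigma_s}$ for each $s\in\Sigma_t$.

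The structure $U_w$ has objects $(t,0),(t,1)$ for each $t$, and its live symbols are $w_1,\ldots,w_d$. The object $(t,i)$ satisfies $b_t$ and $p_{w_t,i}$. It satisfies both $p_{s,0}$ and $p_{s,1}$ for every other $s\in\Sigma_t$.

The expression $K$ consists of $K_0$ and the following inequated clauses, for all $t$, $s\in\Sigma_t$ and $i\in\{0,1\}$:
$$
\begin{aligned}
&b_t(x)\wedge b_t(y)\wedge b_t(z)\to g&&(6)\\
&f_s\wedge b_t(x)\to p_{s,i}(x)&&(7)\\
&b_t(x)\wedge p_{s,0}(x)\wedge p_{s,1}(x)\to f_s&&(8)
\end{aligned}
$$

**Lemma 4.5** *This construction is a $2^{-2d/3}$-screen.*

**Proof:** Each $U_w$ satisfies (6)–(8) by definition, and (S3) was checked in Section 3.3. The map $x_{t,i}\mapsto(t,i\oplus\sigma_{w_t})$ proves (S1).

For (S2), let $X$ be a model of $K$ without $g$ in which some value of $B$ embeds. By (6), the objects satisfying $b_t$ are exactly the images of $x_{t,0}$ and $x_{t,1}$. In particular, these pairs are disjoint. Let $s\in\Sigma_t$ be live. One object of the pair satisfies $p_{s,0}$, the other satisfies $p_{s,1}$, and by (8) neither satisfies both.

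If the live symbols form a codeword $w$, map $(t,i)$ to the object of the $t$-th pair that satisfies $p_{w_t,i}$. By (7), this embeds $U_w$. Otherwise at least $2d/3$ positions have two live symbols $s,s'$. At each of them, an embedding of $B$ requires $\sigma_s\oplus\sigma_{s'}$ to take a value determined by $X$. These events are independent, and each has probability $1/2$. ■

Let $d$ be the largest square not exceeding $v/2$. For large $v$ we have $|W|>v!$ and $\gamma=2^{-v/3+O(\sqrt v)}$. Lemma 3.4 gives:

**Theorem 4.6** *There is a distribution on inequated Horn expressions with at most $v$ variables per clause, of size polynomial in $v$, over polynomially many predicates of arity at most one, with the following property. Any learner whose hypotheses have at most $v!$ clauses succeeds within $2^{v/4}$ queries with probability $o(1)$.*

### 4.4 Implications for Arbitrary Hypotheses

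Over unary predicates, finding an embedding is a bipartite matching problem. Inequated expressions can therefore be evaluated in polynomial time, and one may hope to learn them efficiently in another representation. We show that this would solve the learning problem for DNF. As in the reductions of Angluin and Kharitonov [4], the point is that queries outside the intended examples can be answered without knowing the target.

**Theorem 4.7** *Suppose inequated Horn expressions over predicates of arity at most one are PAC learnable with membership queries in polynomial time, using any polynomially evaluable hypotheses. Then the same holds for DNF formulas.*

**Proof:** Let $\varphi$ be a DNF formula and $\eta$ the permitted error. Choose a square $d$ that is at least $1/\eta$, the number of variables and the number of terms, and is polynomial in these quantities. View $\varphi$ as a function on $\{0,1\}^d$. Use the screen of Section 4.3 and the map $\beta$ of Lemma 3.5.

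Each bit of $\beta(w)$ is read from one position. For a term $\tau$, let $F_\tau$ be the conjunction of the atoms $f_s$ for all symbols $s$ that give some bit a value falsifying a literal of $\tau$. When the live symbols form a codeword $w$, the conjunction $F_\tau$ holds exactly if $\beta(w)$ satisfies $\tau$. Consider the target
$$K\wedge\bigwedge_{\tau\in\varphi}(B\wedge F_\tau\to g).$$
It has polynomial size. By (S1), it implies $U_w\to g$ exactly when $\varphi(\beta(w))=1$. Translate each random example $z$ into the clause $U_{w(z)}\to g$, where $w(\cdot)$ is the right inverse of $\beta$.

To answer a membership query $X\to b$, compute $K(X)$. This takes polynomial time, since the clauses of $K$ have at most three variables. It settles the query unless $b=g$ and $g\notin K(X)$. In that case, test whether the live symbols form a codeword $w$ and $U_w$ embeds in $K(X)$. If so, query $\varphi$ at $\beta(w)$, which gives the correct answer. If not, no member of the family embeds in $K(X)$, and we answer no.

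Stop the learner at its polynomial time bound. The simulated run does not depend on $B$. By (S2), the probability over $B$ that any answer is wrong is at most $\mathrm{poly}(d)\,2^{-2d/3}$. The learner's success probability therefore drops by at most this amount, which is below any fixed constant once $d$ is large enough. Composing its hypothesis with the translation of examples gives a hypothesis for $\varphi$ with error at most $\eta$. The confidence is amplified by repetition and testing. ■
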